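# Exact Bank-Angle Relaxation in Entry Trajectory Optimization with a Bounded Number of Reversals

Claude

*Autonomous unpublished manuscript*

Convex methods for entry flight relax the constraint $\cos^2\sigma+\sin^2\sigma=1$ on the bank angle to an inequality, and are useful only if equality is recovered at the solution. Liu, Shen, and Lu proposed to secure this for linearized dynamics by adding the integral of the heading angle to the cost with a small constant weight, under assumptions on which constraints are active. This paper shows that a constant weight can fail, and replaces it by a sawtooth with $N$ teeth. Under a constraint qualification, with sufficiently steep and numerous teeth and a slight tightening of the constraints, every solution of the relaxed problem recovers the equality and has at most $2N$ bank reversals. This holds for the linearized dynamics and for the nonlinear dynamics over a rotating Earth, whatever the pattern of active constraints. The excess cost is $O(N^{-2})$ if some unregularized optimum touches only altitude and position constraints, and $O(N^{-1})$ otherwise. Both orders are shown to be the best possible. For a penalized formulation, the equality and the reversal bound require no constraint qualification.

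## I. Introduction

Many guidance problems become tractable once a nonconvex control set is enlarged to a convex one. The enlargement is called exact, or lossless, if the optimal control still lies in the original set. Exactness was established for powered landing in Ref. [1], for a class of nonlinear systems in Ref. [2], and for state-constrained linear systems in Ref. [3]. Later work includes convex hull relaxations for linear systems [4], problem reconstruction [5], and discrete-time guarantees [6]. Reference [7] unifies the controllability, normality, and strong observability conditions for problems whose relaxation is convex, and modifies the problem data to enforce exactness. Active state constraints remain an obstacle in nonlinear flight models. For example, the ascent result of Ref. [8] assumes that the heat-flux constraint is inactive almost everywhere (a.e.).

The closest work is that of Liu, Shen, and Lu [9], from which the choice of controls and the idea of heading regularization are taken. Their Propositions 1 and 2 state that a term $\varepsilon_\psi\int\psi\,de$ makes the linearized entry problem exact under three assumptions:

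1. The trust region is never active.
2. The bank-angle bounds and the altitude floor are not active on a common interval.
3. No-fly zones are touched only at isolated points.

Their proof also takes the number of junctions to be finite and a certain coefficient to be nonconstant. It does not limit the number of bank reversals.

Controls with few switchings can also be sought in other ways. Sum-up rounding approximates a relaxed trajectory to first order in the grid size [10], and higher orders have been studied for special systems [11]. Rounding generally preserves the constraints only approximately. A total variation penalty suppresses chattering [12], but is not designed to move a relaxed control to the boundary of its set.

This paper keeps the linear regularization of Ref. [9] and changes its weight. Exactness turns out to be governed by the *slope* of the weight, whereas the loss of optimality is governed by its *antiderivative*. A sawtooth has a large slope and a small antiderivative. It makes the switching function strictly concave on each tooth, which excludes singular arcs and bounds the number of reversals.

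Proposition 1 uses this fact to replace the three assumptions by one constraint qualification, after a slight tightening of the constraints. It also covers the nonlinear dynamics. Proposition 2 removes the qualification for a penalized problem. Proposition 3 treats the subproblem of Ref. [9] with its constraints unchanged, when the lateral path constraints are inactive and the reference never heads due north or south. Section IV shows that constant weights can fail and that the orders of the excess cost are sharp.

The selection of extremal controls by a linear functional is an established idea (see, e.g., Ref. [13]). Exact penalization [14] and the tightening of sampled constraints are standard tools. The contributions here are the sawtooth construction and the guarantees proved for it.

## II. Problem Formulation

### A. Dynamics

The independent variable is the energy-like variable $e\in I=[e_0,e_f]$ of Ref. [9], and $T=e_f-e_0$. The state $x=(r,\theta,\phi,\gamma,\psi)$ consists of radius, longitude, latitude, flight-path angle, and heading. The initial state is given. The control $u=(u_1,u_2)$ represents $(\cos\sigma,\sin\sigma)$. Two models $x'=f(e,x,u)$ are considered.

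The **nonlinear model** is

$$
\begin{aligned}
r'&=\sin\gamma/D,\qquad \theta'=v\sin\psi/\cos\phi,\qquad \phi'=v\cos\psi,\\
\gamma'&=(V^2-1/r)\,v/V^2+b_1u_1+C_\gamma,\\
\psi'&=v\sin\psi\tan\phi+b_2u_2+C_\psi,
\end{aligned}\tag{1}
$$

where $v=\cos\gamma/(rD)$, $b_1=L/(V^2D)$, and $b_2=b_1/\cos\gamma$. The speed $V$, lift $L$, and drag $D$ are positive functions of $(e,r)$ that are Lipschitz together with their $r$-derivatives. The Earth-rotation terms $C_\gamma$ and $C_\psi$ are those in Eq. (1) of Ref. [9]. They are smooth in $(x,V,D)$, contain no control, and vanish when the rotation rate $\Omega$ is zero.

These equations are used in a compact flight envelope in $(r,\phi,\gamma)$ on which $\cos\gamma$ and $\cos\phi$ are positive. Outside it, these three arguments are passed through smooth saturations that preserve the positivity conditions. The envelope limits may be included among the constraints.

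The **linear model** is that of Ref. [9]:

$$x'=A(e)x+B(e)u+c(e).\tag{2}$$

Its coefficients are Lipschitz and are evaluated along a Lipschitz reference $x^k$ in the envelope. The matrix $A=(a_{ij})$ is the Jacobian of Eq. (1) without its control and rotation terms, and $B$ contains $b_1$ and $b_2$. The $r$ and $\gamma$ equations of this model do not contain $\theta,\phi,\psi$, or $u_2$. Also, $a_{35}=-v^k\sin\psi^k$.

In both models $f$ is affine in $u$, and $f$ and $f_x$ are Lipschitz on bounded sets. For $|u|\le1$, all trajectories lie in one compact convex set and have a common Lipschitz constant $\ell$. Two structural facts will be used:

- **(S1)** The control $u_2$ enters only the $\psi$ equation, with coefficient $b_2>0$, and $\partial f/\partial\psi$ is independent of $u$.
- **(S2)** The $r$ equation does not contain $\psi$, and the $r,\theta,\phi$ equations do not contain $u$.

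### B. Controls and Constraints

Fix $-1\le\omega_l<\omega_h\le1$. Let $\mathcal U$ be the set of measurable controls satisfying

$$u_1^2+u_2^2\le1,\qquad \omega_l\le u_1\le\omega_h,$$

and write $\kappa=\sqrt{1-u_1^2}$. A control in $\mathcal U$ is *physical* if $u_1^2+u_2^2=1$ a.e. It is *physical with at most $n$ reversals* if $u_2=s\kappa$ a.e. for a piecewise constant $s:I\to\{-1,1\}$ with at most $n$ jumps.

There are finitely many path and terminal constraints

$$h_j(e,x(e))\le0\quad(e\in I),\qquad g_\mu(x(e_f))=0.\tag{3}$$

Each $g_\mu$ is $C^1$. Each $h_j$ is locally Lipschitz and has a continuous $x$-gradient $\nabla h_j$. Every path constraint is assigned to the first of the following classes that fits it.

1. An *altitude constraint* depends only on $(e,r)$. Examples are the heating, dynamic pressure, and load limits, and the trust region in $r$.
2. A *position constraint* depends only on $(e,r,\theta,\phi)$ and has locally Lipschitz first derivatives in all these variables. No-fly zones are of this class. So are their linearizations and the trust regions in $\theta,\phi$, when $\theta^k,\phi^k$ have Lipschitz derivatives.
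3. A *general constraint* is any other, such as a bound on $\gamma$ or $\psi$.

### C. Performance Index

The cost is

$$J=c_\theta|\theta(e_f)-\theta_f^*|+c_\phi|\phi(e_f)-\phi_f^*|+\int_I\Gamma(e,r)\,de,\tag{4}$$

where $c_\theta,c_\phi\ge0$ and $\Gamma,\partial_r\Gamma$ are continuous.

Put $\Delta=T/N$. The *nodes* $e_i=e_0+i\Delta$, $0\le i\le N$, divide $I$ into open *cells* $(e_{i-1},e_i)$ with midpoints $\bar e_i$. For a slope $K>0$, define

$$R=\int_Iw\,\psi\,de,\qquad w(e)=K(e-\bar e_i)\quad\text{on }(e_{i-1},e_i).\tag{5}$$

Then $|w|\le K\Delta/2$. Because $w$ has zero mean on each cell, $\psi(e)$ can be replaced there by $\psi(e)-\psi(\bar e_i)$. Every trajectory therefore satisfies

$$|R|\le\rho:=\frac{K\ell T^3}{12N^2}.\tag{6}$$

### D. Optimal Control Problems

For either model, the original problem and its relaxation are

$$
\begin{aligned}
\textbf{P0:}&\quad\min J\quad\text{over physical }u\in\mathcal U\text{ satisfying Eq. (3)},\\
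\textbf{P1:}&\quad\min J\quad\text{over all }u\in\mathcal U\text{ satisfying Eq. (3)}.
\end{aligned}
$$

The optimal value $J^*$ of P1 is a lower bound for P0.

Each path constraint is now given an enforcement set $E_j$ and a margin $m_j$. In the table, $M_j$ is a bound valid along all trajectories. For position constraints it is finite by (S2).

| Class | $E_j$ | $m_j$ | $M_j$ bounds the magnitude of |
|---|---|---|---|
| Altitude | $I$ | $0$ | (not needed) |
| Position | nodes | $M_j\Delta^2/8$ | $d^2h_j(e,x(e))/de^2$ |
| General | nodes | $M_j\Delta/2$ | $dh_j(e,x(e))/de$ |

Define

$$G_N(x)=\max\Big\{0,\ \max_{j,\ e\in E_j}\big[h_j(e,x(e))+m_j\big],\ \max_\mu|g_\mu(x(e_f))|\Big\}.\tag{7}$$

The error bounds for linear and nearest-node interpolation give

$$h_j(e,x(e))\le G_N(x)\quad\text{for all }j\text{ and all }e\in I.\tag{8}$$

Thus $G_N=0$ implies Eq. (3) on the whole interval. The regularized problem and its penalized form are

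$$
\begin{aligned}
\textbf{P2:}&\quad\min\ J+R\quad\text{over }u\in\mathcal U\text{ with }G_N=0,\\
\textbf{P3:}&\quad\min\ J_\Lambda:=J+R+\Lambda G_N\quad\text{over }u\in\mathcal U.
\end{aligned}
$$

The *convex case* means the linear model with $\Gamma$ and all $h_j$ convex in the state and all $g_\mu$ affine. In that case P1, P2, and P3 are convex problems.

## III. Exactness of the Relaxation

### A. Hard Constraints

The *variation* of a trajectory $(x,u)$ toward $\tilde u\in\mathcal U$ is the solution of

$$y'=f_x(e,x,u)\,y+f(e,x,\tilde u)-f(e,x,u),\qquad y(e_0)=0.\tag{9}$$

The following constraint qualification is of Mangasarian–Fromovitz type.

**Assumption 1.** Problem P1 is feasible. For every solution $(x,u)$ of P1 and every choice of signs $s_\mu\in\{-1,1\}$, some variation $y$ satisfies

$$\nabla h_j(e,x(e))\cdot y(e)<0\ \text{ whenever }h_j(e,x(e))=0,\qquad s_\mu\nabla g_\mu(x(e_f))\cdot y(e_f)<0\ \text{ for all }\mu.$$

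**Remark 1.** In the convex case this follows from a Slater condition: every sufficiently small vector $(g_\mu)$ is attained by a trajectory $\tilde x$ with all $h_j<0$. Indeed, choose $\tilde x$ with $s_\mu g_\mu<0$ and take $y=\tilde x-x$. Assumption 1 places no restriction on the number or length of boundary arcs.

**Proposition 1.** *Consider either model under Assumption 1. There is a $K_0$ such that, for each $K>K_0$, there are constants $N_0$ and $C$ for which the following hold whenever $N\ge N_0$.*

1. *Problem P2 has a solution. Every solution is physical with at most $2N$ reversals and is feasible for P0.*
2. *Every solution satisfies $0\le J-J^*\le C/N$. If some solution of P1 touches no general constraint, then*
$$0\le J-J^*\le C/N^2.$$
3. *In the convex case the solution is unique.*

The proof is given in Appendix C.

**Remark 2.** With the nonlinear model, no linearization error is involved. The resulting bank-angle history meets the terminal conditions exactly and the path constraints at every $e$.

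### B. Penalized Constraints

Call $u\in\mathcal U$ *stationary* for P3 if

$$\liminf_{t\downarrow0}\frac{J_\Lambda(u+t(\tilde u-u))-J_\Lambda(u)}{t}\ge0\quad\text{for every }\tilde u\in\mathcal U.$$

Every local minimizer is stationary.

**Proposition 2.** *For either model there is a constant $C_0$, independent of $N$, $K$, and $\Lambda$, with the following property. If*

$$\Lambda\ge1,\qquad K>C_0\Lambda,\qquad K\Delta\le\Lambda,$$

*then every stationary point of P3 is physical with at most $2N$ reversals.*

The proof is given in Appendix B.

**Remark 3.** Neither Assumption 1 nor feasibility of P1 is required, and accordingly Eq. (3) is not asserted. The constant $C_0$ depends only on $T$ and on bounds and Lipschitz constants of the data. One weight thus serves all linearizations that share those bounds.

### C. The Subproblem with Unchanged Constraints

In the setting of Proposition 1 of Ref. [9], it is enough to change the weight, provided that the reference never heads due north or south.

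**Proposition 3.** *Consider the linear model with $\sin\psi^k\ne0$ on $I$, and let the terminal constraints prescribe $r(e_f)$, $\gamma(e_f)$, and $\psi(e_f)$. There is a $K_1$, depending only on $A$, $T$, and $c_\theta$, such that the following holds for $K>K_1$ and $K\Delta\le1$. If $u$ minimizes $J+R$ over the feasible set of P1 and no path constraint involving $\theta$, $\phi$, or $\psi$ is active, then $u$ is physical with at most $2N$ reversals.*

The proof is given in Appendix D.

**Remark 4.** No constraint qualification is used here. The altitude limits, the trust regions in $r$ and $\gamma$, and the bank-angle bounds may be active together on arbitrary sets.

## IV. Analytical Demonstrations

Throughout this section $-1<\omega_l<\omega_h<1$, so that $\kappa\ge\kappa_0$ for some constant $\kappa_0>0$.

### A. Failure of a Constant Weight in the Linear Model

Let $c_\theta,c_\phi>0$ and let $\varepsilon_\psi\ne0$ be small. Choose a reference with $v^k\sin\psi^k\equiv-\varepsilon_\psi/c_\phi$, so that $a_{35}\equiv\varepsilon_\psi/c_\phi$. Let $\phi_f^*$ exceed every attainable final latitude. Integration of the $\phi$ equation gives

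$$c_\phi|\phi(e_f)-\phi_f^*|+\varepsilon_\psi\int_I\psi\,de=\text{const}-c_\phi\int_I(a_{31}r+a_{34}\gamma)\,de.$$

The regularized cost of Ref. [9] is therefore $F(u_1)+c_\theta|\theta(e_f)-\theta_f^*|$, where $F$ does not depend on $u_2$.

Take the trust region and altitude floor so loose that no trajectory touches them. Prescribe attainable values of $r(e_f)$ and $\gamma(e_f)$, and let $u_1$ minimize $F$ subject to them. A minimizer exists by Appendix A. Finally, choose the target longitude and terminal heading to be those reached by $(u_1,0)$.

The control $(u_1,0)$ is then optimal, and Assumptions 1 and 2 of Ref. [9] hold. Yet $u_1^2+u_2^2\le1-\kappa_0^2$ everywhere. Proposition 1 of Ref. [9] thus needs a further hypothesis. Its proof takes the coefficient $\alpha$ in its Eq. (A38) to be nonconstant, whereas here the numerator $(1/a_{35})'$ of $\alpha$ vanishes identically. Proposition 3 does apply to this example.

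### B. Northbound Mission in the Nonlinear Model

Take $\Omega=0$, $\theta(e_0)=\phi(e_0)=\psi(e_0)=0$, $\theta_f^*=0$, $\phi_f^*>1$, and $c_\phi=1$. Let $T$ be so short that every trajectory stays inside the envelope with $|\phi|\le1$ and $|\psi|\le\pi$. The target then lies due north and out of reach. Allow any feasible set of constraints involving only $(e,r,\gamma)$.

**Proposition 4.** *For this mission the following hold.*

1. *There is a $c>0$ such that every feasible physical control with at most $n$ reversals has $J-J^*\ge c/(n+1)^2$.*
2. *Let $c_\theta=0$ and add the constraint $\psi\ge\eta(e):=\eta_0(e-e_0-T/2)$, with $\eta_0>0$ sufficiently small. The lower bound then becomes $c/(n+1)$ for some $c>0$.*
3. *Without the added constraint, there is an $\varepsilon_0>0$ with the following property. If $c_\theta\le\varepsilon_0$ and $\tilde w$ is Lipschitz with $\|\tilde w\|_\infty+\|\tilde w'\|_\infty\le\varepsilon_0$, then every minimizer of $J+\int_I\tilde w\psi\,de$ over the feasible set of P1 has $u_1^2+u_2^2<1$ a.e. on the second half of $I$.*

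*In parts 1 and 2, Assumption 1 holds if no constraints are imposed on $(r,\gamma)$.*

The proof is given in Appendix E.

**Remark 5.** By parts 1 and 2, no method using $O(N)$ reversals can improve either order in Proposition 1. By part 3, no small constant weight of either sign can replace the sawtooth. Finally, adding the constraint $\psi\equiv0$ leaves P1 feasible but makes P0 infeasible. Hence Assumption 1 cannot be reduced to feasibility of P1.

## V. Conclusions

A sawtooth weight on the heading angle, together with a slight tightening of the constraints, makes the bank-angle relaxation exact under a constraint qualification. This is true for both linearized and nonlinear entry dynamics. The number of teeth bounds the number of reversals, and the resulting trade between reversals and cost has the best possible order.

The results concern the continuous-time problems. They do not address discretization or the convergence of successive linearization, and P2 remains nonconvex for the nonlinear model. The slope thresholds come from worst-case estimates and may be conservative.

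## Appendix: Proofs of the Propositions

### A. Preliminaries

Two standard facts about control-affine systems are used. First, the trajectory of $u+t(\tilde u-u)$ is $x+ty+o(t)$ uniformly on $I$, with $y$ given by Eq. (9).

Second, $\mathcal U$ is weakly sequentially compact in $L^2$, and weak convergence of controls implies uniform convergence of trajectories. This follows from the Arzelà–Ascoli theorem, passage to the limit in the integral equation, and uniqueness of its solution. The same argument applies to the pair $(x,y)$ for fixed $\tilde u$. In particular, P3 has a minimizer, and so does P1 when it is feasible.

A variation is *lateral* if $\tilde u=(u_1,z)$ with $|z|\le\kappa$. The lateral variations form a convex set $Y$ containing $0$. Coordinate vectors are written $\mathbf i_\phi,\mathbf i_\psi$.

**Lemma 1.** *Let $\nu_0$ be a finite $\mathbb R^5$-valued measure on $I$, and let $S$ be a bounded linear map from $C(I;\mathbb R^5)$ to a normed space. Suppose that*

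$$\int_Iy\cdot d\nu_0+\|Sy\|\ge0\quad\text{for all }y\in Y.\tag{A1}$$

*Then there is a functional $\xi$ with $\|\xi\|\le1$ for which the following holds. Set $\nu=\nu_0+S^*\xi$ and*

$$p(e)=\int_{[e,e_f]}\Phi(s,e)^T\,d\nu(s),$$

*where $\Phi$ is the transition matrix of $f_x(e,x,u)$. Then $dp=-f_x^Tp\,de-d\nu$ in the interior of $I$, and*

$$u_2=-\kappa\,\operatorname{sign}p_\psi\quad\text{a.e. on }\{p_\psi\ne0\}.\tag{A2}$$

*Proof.* By Eq. (A1), the convex set $\{(Sy,a):y\in Y,\ a\ge\int y\cdot d\nu_0\}$ is disjoint from the open convex cone $\{(\zeta,a):a<-\|\zeta\|\}$. Hence some nonzero continuous functional $\xi(\zeta)+\tau a$ is nonnegative on the first set and nonpositive on the second. The latter property gives $\tau\ge\|\xi\|$, so we may normalize $\tau=1$.

Thus $\int y\cdot d\nu\ge0$ on $Y$. By (S1), variation of constants, and Fubini's theorem, this reads

$$\int_Ip_\psi\,b_2\,(z-u_2)\,de\ge0\quad\text{whenever }|z|\le\kappa.$$

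The choice $z=-\kappa\operatorname{sign}p_\psi$ yields Eq. (A2). The equation for $dp$ follows from the definition of $p$. ∎

**Lemma 2.** *If Eq. (A2) holds and $p_\psi$ is strictly concave on every cell, then $u$ is physical with at most $2N$ reversals.*

*Proof.* In each cell, $p_\psi$ has at most two zeros and is positive on a single, possibly empty, interval. So, up to a null set, $u_2=-\kappa$ on a union of at most $N$ intervals and $u_2=\kappa$ elsewhere. ∎

### B. Proof of Proposition 2

All constants below are independent of $N$, $K$, and $\Lambda$. Define the seminorm

$$|y|_N=\max\Big\{\|y_r\|_\infty,\ \max_i|y(e_i)|\Big\}.$$

By Eqs. (4) and (7), $J+\Lambda G_N$ is $C_1\Lambda$-Lipschitz in this seminorm on the set of trajectories. Stationarity therefore implies Eq. (A1) with

$$d\nu_0=w\,\mathbf i_\psi\,de,\qquad Sy=C_1\Lambda\,(y_r,\,y(e_0),\dots,y(e_N)),\qquad\|Sy\|=C_1\Lambda|y|_N.$$

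Apply Lemma 1. The measure $S^*\xi$ has total variation at most $C_1\Lambda$, and its $\theta,\phi,\gamma,\psi$ components are supported on the nodes. Since $|w|\le\Lambda/2$ and $\Phi$ is bounded, $|p|\le C_2\Lambda$. It follows that $p_\theta,p_\phi,p_\gamma,p_\psi$ are $C_3\Lambda$-Lipschitz on each cell.

Only $p_r$ can be irregular within a cell. By (S2), it is absent from the equation

$$p_\psi'=-w-\sum_{a\in\{\theta,\phi,\gamma,\psi\}}p_a\,\frac{\partial f_a}{\partial\psi}(e,x(e)).\tag{A3}$$

By (S1), the factors $\partial f_a/\partial\psi$ contain no control. They are therefore bounded and Lipschitz in $e$, uniformly over all trajectories. The sum in Eq. (A3) is thus $C_0\Lambda$-Lipschitz on each cell, for a suitable $C_0$. Hence $p_\psi'$ is Lipschitz on each cell and

$$p_\psi''\le-K+C_0\Lambda<0\quad\text{a.e.}$$

Lemma 2 completes the proof. ∎

### C. Proof of Proposition 1

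We first show that the penalty is exact, uniformly in $N$.

**Claim.** *There are $\Lambda_0\ge1$ and $\delta_0>0$ such that every minimizer of P3 has $G_N=0$ whenever $\Lambda\ge\Lambda_0$ and $(K+\Lambda)\Delta\le\delta_0$.*

Suppose not. Then there are parameters with $\Lambda_n\to\infty$ and $(K_n+\Lambda_n)\Delta_n\to0$, and minimizers $(x_n,u_n)$ with $G_{N_n}(x_n)>0$.

Let $x^*$ solve P1. Since $G_N(x^*)\le\max_jm_j=O(\Delta)$, comparison with $x^*$ and Eq. (6) give

$$J(x_n)+\Lambda_nG_{N_n}(x_n)\le J^*+o(1).$$

As $J$ is bounded below, $G_{N_n}(x_n)\to0$. Pass to a subsequence along which $u_n\rightharpoonup\bar u$ and $x_n\to\bar x$ uniformly. By Eqs. (7) and (8), $\bar x$ is feasible for P1. It has $J(\bar x)\le J^*$ and so solves P1.

Along a further subsequence, there are fixed signs $s_\mu$ with $s_\mu g_\mu(x_n(e_f))\ge0$. Assumption 1 at $(\bar x,\bar u)$, with these signs, supplies a control $\tilde u$ and its variation $y$. By compactness there is a $c>0$ such that, along $\bar x$,

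$$\nabla h_j\cdot y\le-2c\ \text{ wherever }h_j\ge-c,\qquad s_\mu\nabla g_\mu\cdot y(e_f)\le-2c.$$

The variations $y_n$ of $(x_n,u_n)$ toward $\tilde u$ converge uniformly to $y$. For large $n$, consider any term that attains the positive maximum in Eq. (7) at $x_n$.

- If it is a path term, then $h_j(e,x_n(e))>-m_j$, and hence $h_j(e,\bar x(e))\ge-c$. Its derivative along $y_n$ is at most $-c$.
- If it is a terminal term, it coincides with $s_\mu g_\mu$ near $x_n(e_f)$. Its derivative along $y_n$ is again at most $-c$.

By Danskin's rule, the directional derivative of a maximum over a compact index set is the largest derivative among the maximizing terms. So $G_{N_n}$ has derivative at most $-c$ along $y_n$. The derivative of $J+R$ along $y_n$ is bounded independently of $n$, because $K_n\Delta_n\to0$. Since $\Lambda_n\to\infty$, the direction $\tilde u-u_n$ decreases $J_{\Lambda_n}$ for large $n$. This contradicts minimality and proves the claim.

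Now take $\Lambda=\Lambda_0$ and $K_0=C_0\Lambda_0$. For fixed $K>K_0$ and large $N$, both the claim and Proposition 2 apply. Every minimizer of P3 is feasible for P2, and the two costs agree on the feasible set of P2. The two problems therefore have the same minimizers, which proves part 1.

For any such minimizer $x$ and any solution $x^*$ of P1,

$$J^*\le J(x)\le J^*+2\rho+\Lambda_0G_N(x^*).$$

Here $\rho=O(N^{-2})$ and $G_N(x^*)=O(N^{-1})$. If $x^*$ touches no general constraint, the corresponding terms in Eq. (7) are negative for large $N$. Only the position margins remain, so $G_N(x^*)=O(N^{-2})$. This proves part 2.

In the convex case, the average of two optimal controls is optimal and hence physical. The midpoint of two distinct points of the unit circle lies strictly inside it, so the two controls agree a.e. This proves part 3. ∎

### D. Proof of Proposition 3

Fix $u_1$. This fixes $r$ and $\gamma$, so all constraints on them remain satisfied when $u_2$ is varied. The cost is convex in $u_2$, and the other path constraints are inactive. Hence $u_2$ minimizes $J+R$ over $|z|\le\kappa$ subject only to the affine condition on $\psi(e_f)$.

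Separation in $\mathbb R^2$ gives $(\lambda_0,\lambda)\ne0$, with $\lambda_0\ge0$, such that $u_2$ minimizes $\lambda_0(J+R)+\lambda\psi(e_f)$ over $|z|\le\kappa$. Lemma 1 applies with

$$\nu_0=\mathbf i_\psi(\lambda_0w\,de+\lambda\delta_{e_f}),\qquad\|Sy\|=\lambda_0\big(c_\theta|y_\theta(e_f)|+c_\phi|y_\phi(e_f)|\big).$$

The vector $q=(p_\theta,p_\phi,p_\psi)$ is continuous, with $|p_\theta|\le\lambda_0c_\theta$ and $p_\psi(e_f)=\lambda$. It obeys the closed system

$$p_\theta'=0,\qquad p_\phi'=-a_{23}p_\theta-a_{53}p_\psi,\qquad p_\psi'=-a_{25}p_\theta-a_{35}p_\phi-a_{55}p_\psi-\lambda_0w.\tag{A4}$$

*Case 1: $p_\psi$ has at most one zero in each cell.* Including the nodes, it has at most $2N-1$ zeros in the interior of $I$. The conclusion follows from Eq. (A2).

*Case 2: some cell contains two zeros.* Let $P=\|q\|_\infty$, and let $C$ denote constants depending only on $A,T,c_\theta$. Note that $|w|\le1/2$. Rolle's theorem gives a point $\hat e$ between the zeros with

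$$p_\psi'(\hat e)=0,\qquad|p_\psi(\hat e)|\le C\Delta(P+\lambda_0).$$

Since $|a_{35}|$ is bounded away from zero, Eq. (A4) yields $|q(\hat e)|\le C(\lambda_0+\Delta P)$. Gronwall's inequality then gives $P\le C(\lambda_0+\Delta P)$. Because $\Delta<1/K_1$, a sufficiently large $K_1$ ensures $P\le2C\lambda_0$.

If $\lambda_0=0$, then $\lambda=p_\psi(e_f)=0$, which is excluded. So $\lambda_0>0$. By Eq. (A4), $p_\psi'+\lambda_0w$ is $C\lambda_0$-Lipschitz. After a further increase of $K_1$, $p_\psi$ is strictly concave on every cell, and Lemma 2 applies. ∎

### E. Proof of Proposition 4

Because $\Omega=0$, the functions $r,\gamma,v,b_2$ depend only on $u_1$. Over all trajectories, $v$ and $b_2$ are uniformly Lipschitz, bounded, and bounded away from zero. Put $\beta=\tfrac12\kappa_0\inf b_2$.

*Parts 1 and 2.* Set $\eta_0=0$ in part 1, and write $\eta_+=\max(\eta,0)$. Given a feasible control, keep $u_1$ and steer the heading along $\eta_+$. This requires

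$$u_2=(\eta_+'-v\sin\eta_+\tan\phi)/b_2=O(\eta_0),$$

which is admissible for small $\eta_0$. The new trajectory is feasible, and in part 1 it has $\theta\equiv0$. Comparing the two costs gives, in both parts,

$$J-J^*\ge\int_Iv\,(\cos\eta_+-\cos\psi)\,de.\tag{A5}$$

The integrand is nonnegative, because $\eta_+\le|\psi|\le\pi$.

Now let the given control be physical with at most $n$ reversals, and put $d=\psi-\eta$. Then

$$d'=b_2u_2+v\sin\psi\tan\phi-\eta_0.$$

Choose $t_0>0$ and $\eta_0$ so small that $t_0+\eta_0T\le\pi/2$ and that, wherever $|d|<t_0$, the derivative $d'$ has the sign of $u_2$ and magnitude at least $\beta$.

Let $0<t\le t_0$. On an interval without reversals, the truncation of $d$ to $[-t,t]$ is monotone. It changes by at most $2t$, and it moves at speed at least $\beta$ on $\{|d|<t\}$. Summing over these intervals gives

$$\operatorname{meas}\{|d|<t\}\le2t(n+1)/\beta.$$

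Take $t=\min(t_0,\beta T/16)/(n+1)$. Then $|d|\ge t$ on a subset of the last quarter of $I$ of measure at least $T/8$. On that subset:

- in part 1, $1-\cos\psi\ge2t^2/\pi^2$;
- in part 2, $\psi\ge\eta+t$ and $\eta\ge\eta_0T/4$, so $\cos\eta-\cos\psi\ge t\sin(\eta_0T/4)$.

Both lower bounds now follow from Eq. (A5).

*Verification of Assumption 1.* Suppose there are no constraints on $(r,\gamma)$. In part 1 there is nothing to check. In part 2, Eq. (A5) shows that every solution of P1 has $\psi=\eta_+$, and so $u_2=O(\eta_0)$. The control $(u_1,u_2+\kappa_0/2)$ is then admissible, and its variation obeys

$$y_\psi'=(v\cos\psi\tan\phi)\,y_\psi+b_2\kappa_0/2+O(\eta_0).$$

For small $\eta_0$, this gives $y_\psi>0$ on $(e_0,e_f]$, which contains the active set.

*Part 3.* Write $o(1)$ for quantities that tend to zero with $\varepsilon_0$, uniformly in $e$, $c_\theta$, $\tilde w$, and the minimizer. Comparison with $(u_1,0)$ gives

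$$\int_Iv(1-\cos\psi)\,de\le\pi T\varepsilon_0.$$

Since $|\psi|\le\pi$ and $\psi$ is $\ell$-Lipschitz, it follows that $\psi=o(1)$.

Lateral variations preserve feasibility. Lemma 1 therefore applies with $\nu_0=\tilde w\,\mathbf i_\psi\,de-\mathbf i_\phi\delta_{e_f}$ and $\|Sy\|=c_\theta|y_\theta(e_f)|$. It gives a constant $p_\theta$ with $|p_\theta|\le\varepsilon_0$, and

$$
\begin{aligned}
p_\phi'&=-v\sin\psi\,(p_\theta\sin\phi+p_\psi)/\cos^2\phi,&p_\phi(e_f)&=-1,\\
p_\psi'&=p_\phi v\sin\psi-v\cos\psi\,(p_\theta\sec\phi+p_\psi\tan\phi)-\tilde w,&p_\psi(e_f)&=0.
\end{aligned}
$$

These costates are uniformly bounded by Gronwall's inequality. The first equation then gives $p_\phi'=o(1)$ and $p_\phi=-1+o(1)$. The second gives $p_\psi=o(1)$ and $p_\psi'=o(1)$. Its right-hand side is Lipschitz, and differentiation yields

$$p_\psi''=-v\,b_2u_2+o(1)\quad\text{a.e.}\tag{A6}$$

For small $\varepsilon_0$, Eqs. (A2) and (A6) show that $|p_\psi|$ is strictly convex on each component of $\{p_\psi\ne0\}$. It cannot vanish at both ends of such a component. Since $p_\psi(e_f)=0$, the set $\{p_\psi\ne0\}$ is a possibly empty initial interval $[e_0,e_*)$.

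On that interval $\psi'$ has constant sign and magnitude at least $\beta$. As $\psi=o(1)$, we obtain $e_*-e_0=o(1)$. On $[e_*,e_f]$ we have $p_\psi\equiv0$, so Eq. (A6) gives $u_2=o(1)$ a.e. Consequently

$$u_1^2+u_2^2\le1-\kappa_0^2+o(1)<1$$

a.e. on the second half of $I$, once $\varepsilon_0$ is small enough. ∎
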